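# A short proof of the minimax rate for score matching

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained by estimating the score of the data distribution at every level of added Gaussian noise. Dou, Kotekal, Xu and Zhou determined how accurately this can be done for an $\alpha$-Hölder density $f$ that is bounded above and below on $[-1,1]$. From $n$ observations, the minimax risk for the score of $f*\mathcal N(0,t)$ has order $\frac1{nt^2}\wedge\frac1{nt^{3/2}}\wedge\big(n^{-2(\alpha-1)/(2\alpha+1)}+t^{\alpha-1}\big)$.

We give a short, self-contained proof of their theorem for all $\alpha>0$ and $t\ge0$. For the upper bound, we divide the diffused density by the diffused uniform density. The ratio is an average of $f$ under a truncated Gaussian, and one elementary inequality controls its derivative on the whole line, so the boundary needs no separate analysis. For the lower bound, we integrate a difference of scores across one interval and read off the separation at its two endpoints. A single application of Assouad's method then covers every noise level. We also deduce the optimal sampling rate in total variation and extend the score estimation rate to any fixed dimension.

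## 1 Introduction

Score-based generative models turn noise into data by running a diffusion backwards in time. The drift of the backward diffusion is the score of the noised data distribution, and it must be learned from a sample. The statistical accuracy of the method therefore depends on how well the score can be estimated at each noise level.

Dou, Kotekal, Xu and Zhou [6] answered this question, up to constant factors, for Hölder densities on an interval. Two difficulties make their proof long. The density jumps at the ends of its support, so the score is singular there when the noise is small. In addition, Gaussian smoothing destroys the orthogonality of the bumps normally used for lower bounds. This article gives a proof that avoids both difficulties.

### 1.1 Background on diffusion models

Let $X_t=X_0+W_t$, where $X_0$ has density $f$ and $W$ is an independent Brownian motion. Write $\varphi_t$ for the density of $\mathcal N(0,t)$, with the convention $\varphi_0*g=g$. Then $X_t$ has density $p(\cdot,t)=\varphi_t*f$ and score $s(x,t)=\partial_x\log p(x,t)$. The reversed process $Y_u=X_{T-u}$ solves

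$$
\mathrm dY_u=s(Y_u,T-u)\,\mathrm du+\mathrm dB_u,\qquad Y_0\sim p(\cdot,T),\qquad 0\le u<T, \tag{1}
$$

for a Brownian motion $B$ [10]. A diffusion model replaces $s$ by an estimate $\hat s$, whose error is measured by the score matching loss

$$
\mathcal L_t(\hat s,f)=\int_{\mathbb R}|\hat s(x,t)-s(x,t)|^2\,p(x,t)\,\mathrm dx .
$$

This loss controls the sampling error through Girsanov's theorem [11, Section 3.5], as in [5, 6, 15]. Suppose that (1) with drift $\hat s$ has a unique solution $\widetilde Y$ on $[0,T)$, and that $t\mapsto\sup_x|\hat s(x,t)-s(x,t)|$ belongs to $L^2(0,T)$. Then the path laws of $Y$ and $\widetilde Y$ are equivalent, and

$$
\mathrm{d_{KL}}(Y\,\|\,\widetilde Y)=\frac12\int_0^T\mathcal L_t(\hat s,f)\,\mathrm dt. \tag{2}
$$

We use (1) and (2) only for the application to sampling.

### 1.2 Related work

Oko et al. [15], Wibisono et al. [19] and Zhang et al. [20] gave score estimation bounds that contain logarithmic factors. The sharp rate at every noise level is due to Dou et al. [6], and theirs is the only earlier proof of it that we know.

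Their upper bound treats four cases with separate estimators. For $t\le1$ it also divides the line into interior, boundary and exterior regions. It requires comparisons of Gaussian tails, a cancellation between Taylor expansions at the endpoints, and a sup-norm concentration inequality for a kernel estimator. Their lower bound for small $t$ uses Fano's method on a Gilbert–Varshamov packing. All pairs in the packing must be separated, which is done by an energy estimate for the heat equation and further bounds on the resulting error terms. Large $t$ is handled by a second construction.

Later work addresses related questions. Stéphanovitch et al. [17] streamline the analysis of neural score estimators, up to logarithmic factors. On the torus, which has no boundary, Miyatake [13] gives a simple analysis of the time-integrated loss, and Bonis et al. [2] obtain the derivative estimation rate at $t=0$. Gao and Jiao [9] prove a time-integrated stability bound for the score on a cube. These results do not give the two-sided rate at each $t$. Brosse and Dalalyan [4] show that the leading small-noise behaviour of the score at a boundary is universal, which is an asymptotic counterpart of the decomposition (6) below.

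We keep several ideas from [6]:

- the use of the empirical measure, a kernel estimator, or no data at all, according to the regime;
- a floor on the denominator proportional to the diffused uniform density;
- bumps of width at least $\sqrt t$ in the lower bound for small $t$;
- the observation that the ratio form of the score cancels the boundary effect.

Truncated Gaussians also appear in their analysis of the exterior region. Our other tools are classical. Identity (9) is the exponential family calculation behind Tweedie's formula [7]. Lemma 2 is an instance of the Brascamp–Lieb inequality [3] and its asymmetric form [12], and we prove it directly with a Stein kernel [16]. The kernel (8) is a boundary kernel in the manner of [14] and [18, Section 1.2]. The lower bound follows Assouad's method [1], which Gao et al. [8] have applied to private score estimation.

### 1.3 Main contributions

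Let $I=[-1,1]$. Fix $\alpha,L>0$ and $0<c_0<\frac12<C_0$, and let $\ell$ be the largest integer strictly less than $\alpha$. (The proofs also hold if $\ell$ is the integer part of $\alpha$.) The class $\mathcal F_\alpha$ consists of the probability densities $f$ that vanish outside $I$, are continuous on $I$, are $\ell$ times differentiable in its interior, and satisfy

$$
c_0\le f\le C_0\ \text{ on } I,\qquad |f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\alpha-\ell}\ \text{ for } x,y\in(-1,1). \tag{3}
$$

Without the condition $c_0<\frac12<C_0$, the class would have at most one member. We observe $\mu_1,\dots,\mu_n$ drawn independently from $f$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,L,c_0,C_0$.

Our contribution is a new proof of the main theorem of [6]: for all $n\ge1$ and $t\ge0$,

$$
\mathcal R_n(t):=\inf_{\hat s}\sup_{f\in\mathcal F_\alpha}\mathbb E\,\mathcal L_t(\hat s,f)\ \asymp\ \frac1{nt^2}\wedge\frac1{nt^{3/2}}\wedge\Big(n^{-\frac{2(\alpha-1)}{2\alpha+1}}+t^{\alpha-1}\Big). \tag{4}
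$$

**Remark 1.** Two changes shorten the argument. First, we subtract the score of the diffused uniform density before estimating anything. The remainder obeys bounds that hold at every $x\in\mathbb R$, so spatial regions, tail comparisons, endpoint expansions and concentration inequalities are not needed. Second, we compare only densities that differ in one bump. The fundamental theorem of calculus separates their scores exactly, with no linearization. This removes the packing, the heat equation estimate and the second construction.

**Remark 2.** At $t=0$ with $\alpha\ge1$, the score is $f'/f$, defined almost everywhere on $I$, and we set $0^0=1$. At $t=0$ with $\alpha<1$, a score need not exist and the right side of (4) is infinite. In that case we show that the minimax risk is infinite even over the smooth members of $\mathcal F_\alpha$.

## 2 Methodology

Fix $t>0$. We suppress $t$ in the notation where possible. For $x\in\mathbb R$, $\mu\in I$ and a finite signed measure $\nu$ on $I$, define

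$$
q(x)=\int_I\varphi_t(x-\mu)\,\mathrm d\mu,\qquad k_x(\mu)=\frac{\varphi_t(x-\mu)}{q(x)},\qquad K\nu(x)=\int_Ik_x\,\mathrm d\nu. \tag{5}
$$

Thus $k_x$ is the density of $\mathcal N(x,t)$ conditioned to lie in $I$. We identify a function $g$ on $I$ with the measure $g(\mu)\,\mathrm d\mu$. For $f\in\mathcal F_\alpha$,

$$
p=q\cdot Kf,\qquad c_0\le Kf\le C_0,\qquad s=\frac{q'}q+\frac{(Kf)'}{Kf}. \tag{6}
$$

The term $q'/q$ carries the boundary singularity, and it is known. Given any estimate $\nu$ of $f$, we therefore set

$$
\hat s_\nu=\frac{q'}q+\frac{(K\nu)'}{K\nu\vee c_0}. \tag{7}
$$

Only the input $\nu$ depends on the regime. Throughout, $h=n^{-1/(2\alpha+1)}$.

### 2.1 High and very high noise regimes

For $t>h^2$ we use the empirical measure $\nu_n=\frac1n\sum_{i=1}^n\delta_{\mu_i}$.

### 2.2 Low noise regime

For $t\le h^2$ and $\alpha\le1$ we take $\nu=0$, so that $\hat s_0=q'/q$.

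For $t\le h^2$ and $\alpha>1$ we use a kernel estimator $\hat f$. Let $\eta(y)=e^{-1/(1-y^2)}$ for $|y|<1$, and $\eta(y)=0$ otherwise. Let $Q_0,\dots,Q_\ell$ be the orthonormal polynomials for the weight $\eta$, and put $V(x,y)=\eta(y)\sum_{j=0}^\ell Q_j(x)Q_j(y)$. For $x\in I$, define

$$
H(x,\mu)=\frac1h\,V\Big(x,\ x+\frac{\mu-x}h\Big),\qquad \hat f(x)=\frac1n\sum_{i=1}^nH(x,\mu_i). \tag{8}
$$

The kernel $H(x,\cdot)$ is supported on $(1-h)x+hI$, which always lies inside $I$. The function $\hat f$ is smooth, and we do not need it to be positive.

### 2.3 Distribution estimation

Let $\hat s(\cdot,t)$ be (7) with the inputs just described, and let $T\ge n$. The sampler solves

$$
\mathrm d\widehat Y_u=\hat s(\widehat Y_u,T-u)\,\mathrm du+\mathrm dB_u,\qquad \widehat Y_0\sim\mathcal N(0,T),
$$

and returns $\widehat X_0=\lim_{u\uparrow T}\widehat Y_u$.

## 3 Main results

Theorems 1 and 2 together prove (4). Theorem 3 is the consequence for sampling.

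### 3.1 Score estimation upper bound

**Theorem 1.** *The following bounds hold uniformly over $f\in\mathcal F_\alpha$ and $n\ge1$.*

1. *If $t>0$, then $\mathbb E\,\mathcal L_t(\hat s_{\nu_n},f)\lesssim\frac1{nt^2}\wedge\frac1{nt^{3/2}}$.*
2. *If $\alpha\le1$ and $t\ge0$, then $\mathcal L_t(\hat s_0,f)\lesssim t^{\alpha-1}$.*
3. *If $\alpha>1$ and $t\ge0$, then $\mathbb E\,\mathcal L_t(\hat s_{\hat f},f)\lesssim n^{-\frac{2(\alpha-1)}{2\alpha+1}}$.*

Using whichever estimator has the smaller bound gives the upper bound in (4).

### 3.2 Score estimation lower bound

**Theorem 2.** *For all $n\ge1$, all $t\ge0$ and every integer $m$ with $1\le m\le1\vee t^{-1/2}$,*

$$
\mathcal R_n(t)\gtrsim\frac1{(1\vee t)^2}\Big(m^{2-2\alpha}\wedge\frac{m^3}n\Big).
$$

The lower bound in (4) follows by choosing $m$.

- If $t\ge1$, then $m=1$ gives $1/(nt^2)$.
- If $0<t<1$, then $m=\lfloor t^{-1/2}\rfloor$ gives $\frac1{nt^{3/2}}\wedge t^{\alpha-1}$. The choice $m=\lfloor t^{-1/2}\wedge h^{-1}\rfloor$ satisfies $m^3/n\le m^{2-2\alpha}$, so it gives $m^3/n\asymp\frac1{nt^{3/2}}\wedge h^{2\alpha-2}$. The sum of these two bounds is at least the right side of (4).
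- If $t=0$, take $m=\lfloor h^{-1}\rfloor$ when $\alpha\ge1$, and let $m\to\infty$ when $\alpha<1$.

### 3.3 Distribution estimation

The estimator (7) attains the total variation rate of [6], also without early stopping. The law of $\widehat X_0$ is understood conditionally on the data.

**Theorem 3.** *For every $\alpha>0$, the output $\widehat X_0$ is well defined and has a density supported on $I$. Moreover,*

$$
\sup_{f\in\mathcal F_\alpha}\mathbb E\big[\mathrm{d_{TV}}(\widehat X_0,X_0)^2\big]\lesssim n^{-\frac{2\alpha}{2\alpha+1}}.
$$

Dou et al. also derive a Wasserstein bound from their score estimates. We do not revisit that separate application.

## 4 Proofs

### 4.1 Upper bound

Put $\beta=\alpha\wedge1$. The first lemma collects two textbook facts that do not involve the diffusion. It is proved in Appendix A.

**Lemma 1.** *Let $f\in\mathcal F_\alpha$.*

*(a) $|f(x)-f(y)|\lesssim|x-y|^\beta$ for all $x,y\in I$.*

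*(b) If $\alpha>1$, then $\mathbb E\int_I\big[(\hat f-f)^2+(\hat f'-f')^2\big]\lesssim h^{2\alpha-2}$.*

Let $t>0$, and let $a_x\in I$ and $v_x$ be the mean and variance of $k_x$. Differentiating (5) gives $q'(x)/q(x)=(a_x-x)/t$. Hence $\partial_x\log k_x(\mu)=(\mu-a_x)/t$, and

$$
(K\nu)'(x)=\frac1t\int_I(\mu-a_x)\,k_x(\mu)\,\nu(\mathrm d\mu). \tag{9}
$$

The next lemma takes the place of all boundary analysis.

**Lemma 2.** *For every $x\in\mathbb R$ and every Lipschitz function $g$ on $I$,*

$$
|(Kg)'(x)|\le K|g'|(x)\qquad\text{and}\qquad v_x\le t\wedge1.
$$

*Proof.* Fix $x$ and let $A(\mu)=\int_\mu^1(y-a_x)k_x(y)\,\mathrm dy$. This function vanishes at $\pm1$, increases up to $a_x$ and then decreases. So $A\ge0$. Also,

$$
\frac{\mathrm d}{\mathrm d\mu}(tk_x-A)=(x-\mu)k_x+(\mu-a_x)k_x=(x-a_x)k_x ,
$$

which has constant sign. Thus $tk_x-A$ is monotone and positive at both ends of $I$. We conclude that $0\le A\le tk_x$.

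Now integrate (9) by parts. There are no boundary terms, because $A(\pm1)=0$, and so

$$
t\,(Kg)'(x)=\int_IA\,g'.
$$

This proves the first claim. Taking $g(\mu)=\mu$ gives $v_x=\int_IA\le t$. Finally, $v_x\le\int_I\mu^2k_x\le1$. ∎

**Lemma 3.** *Let $f\in\mathcal F_\alpha$, let $\nu$ be a finite signed measure on $I$, and put $e=\nu-f$. At every point of $\mathbb R$,*

$$
|(Kf)'|^2\lesssim\frac{(t\wedge1)^{1+\beta}}{t^2}\le\frac{t\wedge1}{t^2}\wedge t^{\beta-1}, \tag{10}
$$

$$
|\hat s_\nu-s|^2\,p\lesssim q\,\Big(|(Ke)'|^2+|(Kf)'|^2\,|Ke|^2\Big). \tag{11}
$$

*Proof.* Subtracting the constant $f(a_x)$ from $f$ does not change the integral in (9). By Lemma 1(a) and Jensen's inequality,

$$
t\,|(Kf)'(x)|\lesssim\int_I|\mu-a_x|^{1+\beta}k_x(\mu)\,\mathrm d\mu\le v_x^{(1+\beta)/2}.
$$

Lemma 2 now gives (10).

For (11), put $D=K\nu\vee c_0$. By (6) and (7),

$$
\hat s_\nu-s=\frac{(Ke)'}D+\frac{(Kf)'\,(Kf-D)}{D\cdot Kf}.
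$$

Both $D$ and $Kf$ are at least $c_0$. Since $Kf\ge c_0$, we also have $|Kf-D|\le|Ke|$. The bound follows from $p\le C_0q$. ∎

**Proof of Theorem 1.**

*Part 1.* Let $e=\nu_n-f$ and $M(x)=\max_{\mu\in I}\varphi_t(x-\mu)$. The function $M$ equals $(2\pi t)^{-1/2}$ on $I$ and is half of a Gaussian density on each side of $I$. Therefore

$$
\int_{\mathbb R}M=1+\sqrt{2/(\pi t)}.
$$

Both $Ke(x)$ and $(Ke)'(x)$ are centred averages of $n$ i.i.d. terms. We bound their variances by second moments, using $f\le C_0$, $q(x)k_x\le M(x)$ and (9):

$$
q(x)\,\mathbb E|Ke(x)|^2\le\frac{C_0M(x)}n,\qquad q(x)\,\mathbb E|(Ke)'(x)|^2\le\frac{C_0M(x)\,v_x}{nt^2}.
$$

Insert these in (11), and apply (10) and $v_x\le t\wedge1$. This gives

$$
\mathbb E\,\mathcal L_t(\hat s_{\nu_n},f)\lesssim\frac{t\wedge1}{nt^2}\int_{\mathbb R}M\asymp\frac1{nt^2}\wedge\frac1{nt^{3/2}}.
$$

*Part 2.* By (6) and (10), $|\hat s_0-s|^2\le c_0^{-2}|(Kf)'|^2\lesssim t^{\alpha-1}$ everywhere. Integrate against $p$.

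*Part 3.* Let $e=\hat f-f$, which is Lipschitz on $I$. Here $\beta=1$, so $|(Kf)'|\lesssim1$ by (10). By (11), Lemma 2 and Jensen's inequality,

$$
\mathcal L_t(\hat s_{\hat f},f)\lesssim\int_{\mathbb R}q\cdot K\big(|e'|^2+|e|^2\big)=\int_I\big(|e'|^2+|e|^2\big).
$$

The equality holds because $\int_{\mathbb R}q(x)k_x(\mu)\,\mathrm dx=1$ for every $\mu\in I$. Now take expectations and apply Lemma 1(b).

*The case $t=0$.* There is nothing to prove if $\alpha<1$. If $\alpha\ge1$, work on $(-1,1)$ with $q=1$ and $K$ equal to the identity. Then (6) and (11) hold almost everywhere, and $|f'|\lesssim1$ by Lemma 1(a). The proofs of Parts 2 and 3 apply as written. ∎

### 4.2 Lower bound

Let $w(y)=y\,\eta(y)$. This function is smooth, odd, supported on $I$ and positive on $(0,1)$. Its convolution with a centred Gaussian is again odd, and we need to bound that convolution at only one point.

**Lemma 4.** *If $\tau\ge0$ and $\lambda=1\vee\sqrt\tau$, then $(\varphi_\tau*w)(\lambda/2)\gtrsim\lambda^{-2}$.*

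*Proof.* For $\tau>0$, oddness gives

$$
(\varphi_\tau*w)(\lambda/2)=\int_0^1w(y)\,\varphi_\tau(\lambda/2-y)\,\big(1-e^{-\lambda y/\tau}\big)\,\mathrm dy>0 .
$$

The left side is continuous in $\tau\in[0,1]$ and equals $w(1/2)>0$ at $\tau=0$. It is therefore bounded below on $[0,1]$. For $\tau=\lambda^2\ge1$, use $\varphi_\tau(\lambda/2-y)\gtrsim1/\lambda$ and $1-e^{-y/\lambda}\ge y/(2\lambda)$ in the integral. ∎

**Proof of Theorem 2.**

*Construction.* Put $\lambda=1\vee\sqrt t$ and $\tau=m^2t$. If $t\le1$ then $\tau\le1$, and if $t>1$ then $m=1$. In both cases $\lambda=1\vee\sqrt\tau$. For $b\in\{0,1\}^m$ and $\mu\in I$, set

$$
f_b(\mu)=\frac12+\epsilon\sum_{j=1}^mb_j\,w\big(m(\mu-x_j)\big),\qquad x_j=-1+\frac{2j-1}m,\qquad \epsilon=\kappa\Big(m^{-\alpha}\wedge\sqrt{\frac mn}\Big),
$$

where $\kappa>0$ is a small constant. The bumps integrate to zero and do not overlap. Hence $f_b$ integrates to one, $|f_b-\frac12|\le\kappa$ on $I$, and

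$$
|f_b^{(\ell)}(x)-f_b^{(\ell)}(y)|\lesssim\kappa\,m^{\ell-\alpha}\big(1\wedge m|x-y|\big)\le\kappa\,|x-y|^{\alpha-\ell}.
$$

So $f_b\in\mathcal F_\alpha$ if $\kappa$ is small enough. Write $p_b$ and $s_b$ for its diffused density and score.

Consider the disjoint intervals

$$
J_j=\Big[x_j-\frac\lambda{2m},\ x_j+\frac\lambda{2m}\Big]\subset[-\lambda,\lambda].
$$

We claim that

$$
p_b(x)\asymp1/\lambda\qquad\text{for }|x|\le\lambda. \tag{12}
$$

If $t>1$, this holds because $\varphi_t(x-\mu)\asymp1/\lambda$ for all $\mu\in I$. If $t\le1$, then $I$ contains an interval of length $\sqrt t$ with endpoint $x$, so $c_0\int_0^1\varphi_1\le p_b(x)\le C_0$.

*Score separation.* Let $b$ and $b'$ differ only in coordinate $j$, with $b_j=1$. Then

$$
(p_b-p_{b'})(x_j+z/m)=\epsilon\,(\varphi_\tau*w)(z).
$$

At the right endpoint of $J_j$, Lemma 4 and (12) give

$$
\log\frac{p_b}{p_{b'}}\ge\frac{p_b-p_{b'}}{p_b}\gtrsim\frac\epsilon\lambda .
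$$

At the left endpoint, $\log(p_b/p_{b'})$ is negative by oddness. The derivative of $\log(p_b/p_{b'})$ is $s_b-s_{b'}$, so the Cauchy–Schwarz inequality yields

$$
\int_{J_j}|s_b-s_{b'}|^2\ge\frac m\lambda\Big(\int_{J_j}(s_b-s_{b'})\Big)^2\gtrsim\frac{\epsilon^2m}{\lambda^3}. \tag{13}
$$

*Information bound.* For the same pair, and $\kappa$ small enough,

$$
\mathrm{d_{KL}}\big(f_b^{\otimes n}\,\|\,f_{b'}^{\otimes n}\big)\le n\int_I\frac{(f_b-f_{b'})^2}{f_{b'}}\le\frac{n\epsilon^2\|w\|_2^2}{c_0m}\le\frac12 .
$$

Pinsker's inequality then gives $\int f_b^{\otimes n}\wedge f_{b'}^{\otimes n}\ge\frac12$.

*Applying Assouad's method.* Given an estimator $\hat s$, let $R_j(b)=\mathbb E_b\int_{J_j}|\hat s-s_b|^2$. We have $|\hat s-s_b|^2+|\hat s-s_{b'}|^2\ge\frac12|s_b-s_{b'}|^2$. Integrating this over $J_j$, and then over the data against $f_b^{\otimes n}\wedge f_{b'}^{\otimes n}$, gives

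$$
R_j(b)+R_j(b')\ge\frac14\int_{J_j}|s_b-s_{b'}|^2\gtrsim\frac{\epsilon^2m}{\lambda^3}.
$$

For each $j$, the pairs $\{b,b'\}$ partition $\{0,1\}^m$. By (12),

$$
\max_b\mathbb E_b\,\mathcal L_t(\hat s,f_b)\gtrsim\frac1\lambda\sum_{j=1}^m\frac1{2^m}\sum_bR_j(b)\gtrsim\frac{\epsilon^2m^2}{\lambda^4}=\frac{\kappa^2}{(1\vee t)^2}\Big(m^{2-2\alpha}\wedge\frac{m^3}n\Big).\qquad∎
$$

### 4.3 Distribution estimation

**Proof of Theorem 3.** Condition on the data. We first check the hypotheses of (2).

For $t>h^2$, (9) gives $|(K\nu_n)'|\le(2/t)K\nu_n$, so $|\hat s-q'/q|\le2/h^2$. For $t\le h^2$, the same difference is either zero or, by Lemma 2, at most $\|\hat f'\|_\infty/c_0$. By (10), $|s-q'/q|\lesssim t^{(\beta-1)/2}$. Hence $\sup_x|\hat s-s|$ is square integrable over $(0,T)$.

For each $\delta>0$, the drift $\hat s$ is locally Lipschitz in $x$ and has linear growth, uniformly over $t\in[\delta,T]$. The equation with drift $\hat s$ therefore has a unique solution on $[0,T)$, and (2) applies.

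The processes $\widehat Y$ and $\widetilde Y$ differ only in their initial laws, which are equivalent. So the path law of $\widehat Y$ is equivalent to that of $Y$. In particular, $\widehat X_0$ exists and its law is equivalent to $f$.

By convexity, $\mathrm{d_{KL}}(p(\cdot,T)\,\|\,\varphi_T)\le\mathbb E X_0^2/(2T)\le1/(2n)$. The triangle, data processing and Pinsker inequalities, together with (2), give

$$
\mathrm{d_{TV}}(\widehat X_0,X_0)^2\le\frac1{2n}+\frac12\int_0^T\mathcal L_t(\hat s,f)\,\mathrm dt .
$$

By Theorem 1, the expectation of the right side is at most a constant times

$$
\frac1n+\int_0^{h^2}\big(h^{2\alpha-2}+t^{\alpha-1}\big)\,\mathrm dt+\int_{h^2}^\infty\frac{\mathrm dt}{nt^{3/2}}\asymp h^{2\alpha}.\qquad∎
$$

## 5 Discussion of the multivariate setting

Define $\mathcal F_\alpha$ on $I^d$ by requiring $f$ to be $C^\ell$ in the interior and imposing (3) on all partial derivatives of order $\ell$, with $c_0<2^{-d}<C_0$. The score is now $\nabla_x\log p$, the loss uses the Euclidean norm, and constants may depend on $d$. Dou et al. state the rate

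$$
\mathcal R_n(t)\asymp
\begin{cases}
\dfrac1{nt^2}, & t>1,\\[2ex]
\dfrac1{nt^{d/2+1}}\wedge\Big(n^{-\frac{2(\alpha-1)}{2\alpha+d}}+t^{\alpha-1}\Big), & t\le1,
\end{cases} \tag{14}
$$

and sketch a proof. A Gaussian conditioned on a cube is a product measure, so our argument applies one coordinate at a time. Faces and corners need no special treatment. Appendix B gives the details.

## A Proof details for the upper bound

**Proof of Lemma 1.** For $x\in(-1,1)$, let $P_x$ be the Taylor polynomial of $f$ at $x$ of degree $\ell$. Taylor's theorem and (3) give

$$
|f(\mu)-P_x(\mu)|\le L|\mu-x|^\alpha,\qquad\mu\in I. \tag{15}
$$

(a) If $\ell=0$, the claim is (3). If $\ell\ge1$, then (15) shows that $\sup_I|P_x|\le C_0+2^\alpha L$. All norms on the polynomials of degree at most $\ell$ are equivalent, so $|f'(x)|=|P_x'(x)|\lesssim1$.

(b) Let $P$ be a polynomial of degree at most $\ell$. By orthonormality, integrating such a polynomial against $V(x,\cdot)$ evaluates it at $x$. The substitution $\mu=(1-h)x+hy$ therefore gives, for $x\in I$,

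$$
\int_IH(x,\mu)P(\mu)\,\mathrm d\mu=\int_IV(x,y)\,P\big((1-h)x+hy\big)\,\mathrm dy=P(x).
$$

Differentiate this identity $r$ times in $x$, where $r\in\{0,1\}$, and then choose $P=P_x$. Since $\ell\ge1$, we obtain

$$
\mathbb E\hat f^{(r)}(x)-f^{(r)}(x)=\int_I\partial_x^rH(x,\mu)\,\big(f(\mu)-P_x(\mu)\big)\,\mathrm d\mu .
$$

By (8), $|\partial_x^rH(x,\mu)|\lesssim h^{-1-r}\,\mathbf 1_{\{|\mu-x|\le2h\}}$. So the bias is $O(h^{\alpha-r})$ by (15). The variance is at most

$$
\frac{C_0}n\int_I|\partial_x^rH(x,\mu)|^2\,\mathrm d\mu\lesssim\frac1{nh^{2r+1}}=h^{2(\alpha-r)}.
$$

Integrate the mean squared errors over $x$ and use $h\le1$. ∎

## B Extension to the multivariate case

We prove (14), now with $h=n^{-1/(2\alpha+d)}$.

### B.1 Upper bound

The functions $q$, $k_x$ and $M$ are products of their univariate versions. Formulas (6), (7) and (9) hold with gradients in place of derivatives. Apply Lemma 2 in coordinate $i$, and then integrate over the other coordinates. This gives

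$$
|\partial_iKg|\le K|\partial_ig|,\qquad v_x:=\int_{I^d}\|\mu-a_x\|^2k_x(\mu)\,\mathrm d\mu\le d\,(t\wedge1).
$$

The proofs of Lemma 1(a), Lemma 3 and Part 2 of Theorem 1 are unchanged. Part 1 gives the bound

$$
\frac{t\wedge1}{nt^2}\Big(1+\sqrt{2/(\pi t)}\Big)^d,
$$

which has order $1/(nt^2)$ for $t>1$ and $1/(nt^{d/2+1})$ for $t\le1$.

In Part 3, use the kernel $\prod_iH(x_i,\mu_i)$, where the subscripts denote coordinates. It reproduces polynomials of degree at most $\ell$. For $r=0,1$, its derivatives of order $r$ in $x$ are $O(h^{-d-r})$ and vanish unless $\|\mu-x\|_\infty\le2h$. The calculation in Appendix A gives bias $O(h^{\alpha-r})$ and variance $O(1/(nh^{d+2r}))=O(h^{2(\alpha-r)})$. The risk is again $O(h^{2\alpha-2})$.

### B.2 Lower bound

Keep $m$, $\lambda$ and $\tau$ as in Section 4.2. Perturb the constant density $2^{-d}$ by the bump $w(y_1)\prod_{i\ge2}\eta(y_i)$, rescaled by $m$ and centred at the $m^d$ points of $\{x_1,\dots,x_m\}^d$. Take

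$$
\epsilon=\kappa\big(m^{-\alpha}\wedge\sqrt{m^d/n}\big).
$$

Membership in $\mathcal F_\alpha$ follows as before. The divergence between neighbouring sample laws is $O(n\epsilon^2m^{-d})$, which is at most $\frac12$ for small $\kappa$. The cells are products of the intervals $J_j$, and $p_b\asymp q\asymp\lambda^{-d}$ on each of them.

For $|z|\le\lambda/2$ we have $(\varphi_\tau*\eta)(z)\gtrsim1/\lambda$. When $\tau\le1$, this follows from positivity and compactness. When $\tau\ge1$, it follows from $\varphi_\tau(z-y)\gtrsim1/\lambda$ for $y\in I$.

Let $b$ and $b'$ differ only in the bump of the cell $J$, with that bump present in $f_b$. Take any segment that crosses $J$ in the first coordinate direction. By Lemma 4 and the preceding bound, $p_b-p_{b'}$ is negative at its left end and $\gtrsim\epsilon\lambda^{-d-1}$ at its right end. So $\log(p_b/p_{b'})$ increases by at least a constant times $\epsilon/\lambda$ along the segment. Applying Cauchy–Schwarz on each segment, we replace (13) by

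$$
\int_J\|s_b-s_{b'}\|^2\gtrsim\Big(\frac\lambda m\Big)^{d-2}\frac{\epsilon^2}{\lambda^2}.
$$

Assouad's argument over the $m^d$ cells, each with weight $\lambda^{-d}$, now gives

$$
\mathcal R_n(t)\gtrsim\frac{\epsilon^2m^2}{\lambda^4}\asymp\frac1{(1\vee t)^2}\Big(m^{2-2\alpha}\wedge\frac{m^{d+2}}n\Big).
$$

The choices of $m$ in Section 3.2 yield the lower bound in (14). ∎
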